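\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CDL}{\mathrm{CDL}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Post-Processing of Smoothly Calibrated Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor at distance $\eps$ from calibration can badly mislead a decision-maker. \citet{HWY} showed that noise repairs it without access to the states. They bound the Expected Calibration Error (ECE) and the Calibration Decision Loss (CDL) of the noisy predictor by $O(\sqrt\eps)$ in the batch setting, and by $O(\sqrt\eps+T^{-1/3})$ over $T$ online rounds. We determine the best possible guarantees. Online, for every $\eps\ge 10/T$, the optimal CDL is $\Theta(\sqrt\eps+\sqrt{\log T/T})$ and the optimal ECE is $\Theta(\sqrt\eps+T^{-1/3})$. The two optima conflict: an algorithm with worst-case CDL $\gamma$ has worst-case ECE $\Omega(\gamma+(\gamma T)^{-1/2})$, and randomized rounding attains this entire frontier. In the batch setting, the optimal decision loss is exactly $\sqrt{\eps/2}$ and the optimal ECE is $(1-o(1))\sqrt{2\eps}$. With $K$ states, the optimal batch errors are $\Theta(\min\{1,\sqrt{K\eps}\})$.
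\end{abstract}

\section{Introduction}

A weather forecaster is calibrated when her numbers match the long-run frequencies: it rains on three tenths of the days on which she announces $30\%$, and likewise for every other announcement. Anyone who acts on such a forecast can take it at face value.

Approximate calibration has two competing meanings. In machine learning, one asks that a small movement of the predictions would make them calibrated. The distance to calibration ($\DTC$) of \citet{BGHN} measures this movement. In decision-making, one asks that best responding to the predictions causes little regret. The Calibration Decision Loss ($\CDL$) of \citet{HW} is this regret for the worst bounded decision problem, and the Expected Calibration Error ($\ECE$) bounds it up to a factor of two. The first meaning does not imply the second. A forecaster who announces slightly less than $1/2$ on wet days and slightly more on dry days has a tiny $\DTC$ if half of the days are wet. A commuter who guesses the weather from her forecast is wrong every day.

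\citet{HWY} connect the two meanings by post-processing. Their algorithm never sees a state and only adds noise to the predictions. If the input has $\DTC\le\eps$, the output has error $O(\sqrt\eps)$ in the batch setting, and expected $\ECE$ and $\CDL$ of $O(\sqrt\eps+T^{-1/3})$ over $T$ online rounds. They also prove a lower bound of $\Omega(\sqrt\eps)$. The online bounds match when $\eps\ge T^{-2/3}$. For better inputs the guarantee stops improving. Is this the fault of the algorithm, or a limit on all post-processing?

We show that the answer differs for the two errors. For $\CDL$, the term $T^{-1/3}$ can be replaced by $\sqrt{\log T/T}$, and by nothing smaller. For $\ECE$, the term $T^{-1/3}$ is unavoidable, even when $\eps=10/T$. Moreover, reducing $\CDL$ below $T^{-1/3}$ forces $\ECE$ above $T^{-1/3}$, and we find the trade-off up to constant factors. Our lower bounds hold for all algorithms, with arbitrary memory and private randomness. They imply that every algorithm is matched, in both errors at once and up to a constant, by randomized rounding to a suitable grid.

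In the batch setting we sharpen both conclusions of Theorem~3.1 of \citet{HWY}, on decision loss and on $\ECE$, to their optimal constants. One noise distribution attains both. We also find the optimal dependence on the number of states. Table~\ref{tab:results} lists the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Optimal error & \citet{HWY} & This paper\\\hline
Online $\CDL$ & $\Omega(\sqrt\eps)$, $O(\sqrt\eps+T^{-1/3})$ & $\Theta(\sqrt\eps+\sqrt{\log T/T})$\\
Online $\ECE$ & $\Omega(\sqrt\eps)$, $O(\sqrt\eps+T^{-1/3})$ & $\Theta(\sqrt\eps+T^{-1/3})$\\
Online $\ECE$ at $\CDL$ of order $\gamma$ & --- & $\Theta(\gamma+(\gamma T)^{-1/2})$\\
Batch decision loss & $\ge\sqrt\eps/2$, $O(\sqrt\eps)$ & exactly $\sqrt{\eps/2}$\\
Batch $\ECE$ & $\Theta(\sqrt\eps)$ & $(1-o(1))\sqrt{2\eps}$\\
Batch errors with $K$ states & --- & $\Theta(\min\{1,\sqrt{K\eps}\})$
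\end{tabular}
\caption{Post-processing a predictor with $\DTC\le\eps$. The online rows assume $\eps\ge10/T$.}
\label{tab:results}
\end{table}

\subsection{Related Work}

\paragraph*{Calibration Error Metrics.}
Randomized rounding as a route from weak calibration to ordinary calibration is due to \citet{KF}. \citet{BGHN} and \citet{BN} obtain $O(\sqrt{\DTC})$ bounds from randomly shifted bins and from Gaussian smoothing. The work closest to our online upper bound is \citet{BHNU}, who study a variant of the $\CDL$ of randomly rounded predictions. They bound it by $O(\sqrt{\DTC})$. They also show that $T$ i.i.d.\ samples estimate it within $O(T^{-1/2}\log T)$ for calibrated distributions, and within $O(T^{-1/2}\log^{3/2}T)$ in general. Our upper bound is an adversarial counterpart of these results with the optimal power of the logarithm. To our knowledge, $\Omega(\sqrt\eps)$ was the best known lower bound for online post-processing.

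\paragraph*{Online Calibration.}
A forecaster who observes past states can guarantee $\ECE$ of $O(T^{-1/3})$ \citep{FV}, and even $O(T^{-1/3-c})$ for some $c>0$ \citep{Dagan}. By our lower bound, post-processing cannot match the latter rate even from an input with $\DTC\le10/T$. \citet{HW} give a state-observing forecaster with $\CDL$ of $O(T^{-1/2}\log T)$. We use their reduction to two-action problems, and their observation that noise in a bin matters little when the bin is far from the decision threshold. Our adversaries stop early by padding with a constant state, a device from the lower bounds of \citet{QV} and \citet{QZ}.

\paragraph*{Omniprediction.}
The batch decision loss is an omniprediction guarantee against nearby calibrated predictors. \citet{GSTT} extend it to uncalibrated benchmarks and improve its dependence on the distance to the benchmark. They use clipped uniform noise, as we do, and state their bounds for binary states up to constant factors. For many states, perturbation goes back to \citet{KV}, and is used for proper losses by \citet{KLST} and \citet{ROK}. Our upper bound for $K$ states is a direct use of that method. The matching lower bound shows that its dependence on $K$ is optimal.

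\section{Preliminaries}\label{sec:prelim}

\paragraph*{Mathematical Notations.}
The state $\theta$ lies in $\{0,1\}$, except in Theorem~\ref{thm:K}. A predictor is a random variable $P\in[0,1]$ distributed jointly with $\theta$. Its posterior is $\widehat P=\E[\theta\mid P]$, and it is \emph{calibrated} if $\widehat P=P$. We write $x_+=\max\{x,0\}$, and $\dtv$ for total variation distance. Asymptotic notation hides only absolute constants.

\subsection{Predictions for Decision-Making}

A decision-maker with payoffs in $[0,1]$ who best responds to the prediction $p$ earns some amount $S(p,\theta)\in[0,1]$. Write $S(p,b)=\E_{\theta\sim b}S(p,\theta)$. Best responding means that $S(b,b)\ge S(p,b)$ for all $p$ and $b$, that is, $S$ is a \emph{proper scoring rule}. Throughout, $S$ ranges over proper scoring rules with values in $[0,1]$.

\begin{definition}[Decision Loss]
The decision loss of a predictor $P$ from a reference predictor $B$ is $\DL(P;B)=\sup_S\E[S(B,\theta)-S(P,\theta)]$.
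\end{definition}

\subsection{Measures of Calibration Error}

\begin{definition}[Calibration Errors]
For a predictor $P$,
\[
\ECE(P)=\E|P-\widehat P|,\qquad \CDL(P)=\DL(P;\widehat P),\qquad \DTC(P)=\inf_B\E|P-B|,
\]
where the infimum is over calibrated predictors $B$ coupled with $(P,\theta)$.
\end{definition}

By properness, $\widehat P$ scores at least as well as any other function of $P$. Hence $\CDL$ is the largest swap regret of a bounded decision-maker. Properness also gives $S(b,b)-S(p,b)\le2|b-p|$, so $\CDL\le2\,\ECE$ \citep{KLST}. We use one published result without proof, the bound on $\DTC$ by the smooth calibration error.

\begin{lemma}[\citealp{BGHN}]\label{lem:smooth}
For every predictor, $\DTC(P)\le2\sup_\sigma\E[\sigma(P)(\theta-P)]$, where $\sigma$ ranges over the $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$.
\end{lemma}

\subsection{Online and Batch Post-Processing}

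We work in the two models of \citet{HWY}. In both, the algorithm knows $\eps$ and never observes a state.

\paragraph*{The Online Setting.}
In round $t\in[T]$ the adversary chooses a prediction $q_t$ and a state $\theta_t$, using private coins and everything that happened in earlier rounds. The algorithm $f$ then sees $q_t$ and outputs $p_t\in[0,1]$. It may use $T$, private coins, and its earlier inputs and outputs. The calibration errors of a sequence are those of its empirical distribution. An adversary is \emph{admissible} if the sequence $(q_t,\theta_t)_{t\le T}$ always has $\DTC\le\eps$. We write $\CDL_\eps(f)$ and $\ECE_\eps(f)$ for the suprema, over admissible adversaries, of the expected errors of $(p_t,\theta_t)_{t\le T}$.

\paragraph*{The Batch Setting.}
A \emph{mechanism} $\M$ maps a prediction $q$ to a random prediction $\M(q)$. It turns a predictor $Q$ into $\M(Q)$, whose errors are computed from its joint distribution with the state. The decision loss is measured from every calibrated $B$ with $\E|Q-B|\le\eps$. Our lower bounds on decision loss also allow the algorithm to know the distribution of $(Q,\theta)$ and to see further independent draws of $Q$.

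\section{Optimal Smoothing for the Batch Setting}\label{sec:batch}

Our batch algorithm adds uniform noise.
\begin{itemize}
\item \textbf{Input}: a prediction $q$ and a parameter $\eps\in(0,1/2]$.
\item Draw $U$ uniformly from $[-h,h]$, where $h=\sqrt{2\eps}$.
\item \textbf{Output}: the point of $[0,1]$ nearest to $q+U$.
\end{itemize}

\begin{theorem}\label{thm:batch}
Suppose $\DTC(Q)\le\eps$, and let $P$ be the output on $Q$. For every calibrated $B$ with $\E|Q-B|\le\eps$,
\[
\DL(P;B)\le\sqrt{\eps/2}.
\]
Moreover, $\ECE(P)\le\sqrt{2\eps}$ and $\CDL(P)\le\frac34\sqrt{2\eps}$.
\end{theorem}

The proof combines two lemmas. The first is the comparison of $\M(Q)$ with $\M(B)$ from \citet{HWY}, with the constants tightened. Call $\M$ \emph{$L$-stable} if $\dtv(\M(q),\M(q'))\le L|q-q'|$ for all $q,q'$.

\begin{lemma}\label{lem:stable}
Let $\M$ be $L$-stable. Suppose that $\E|\M(b)-b|\le a$ and $\E[S(b,b)-S(\M(b),b)]\le r$ for all $b$ and $S$. If $B$ is calibrated and $\E|Q-B|\le\eps$, then
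\[
\DL(\M(Q);B)\le r+L\eps,\qquad \CDL(\M(Q))\le r+2L\eps,\qquad \ECE(\M(Q))\le a+2L\eps .
\]
\end{lemma}

The generic bound on $r$ is $2a$. For uniform noise, the monotonicity of best responses saves a factor of four.

\begin{lemma}\label{lem:uniform}
The algorithm above satisfies the hypotheses of Lemma~\ref{lem:stable} with $L=1/(2h)$, $a=h/2$ and $r=h/4$.
\end{lemma}

Since $L\eps=h/4$, Theorem~\ref{thm:batch} follows. Its first two constants cannot be improved.

\begin{theorem}[Lower Bounds for the Batch Setting]\label{thm:batchlb}
Let $\eps\in(0,1/2]$.
\begin{enumerate}
\item There are a predictor $Q$ and a calibrated $B$ with $\E|Q-B|=\eps$ such that every post-processing $P$ of $Q$ has $\DL(P;B)\ge\sqrt{\eps/2}$.
\item For every mechanism $\M$ there is a predictor $Q$ with $\DTC(Q)\le\eps$ and $\ECE(\M(Q))\ge(1-o(1))\sqrt{2\eps}$. The $o(1)$ term tends to zero with $\eps$, uniformly in $\M$.
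\end{enumerate}
\end{theorem}

Now suppose there are $K$ states. Predictions are distributions on $[K]$, the posterior $\widehat P$ is the conditional distribution of $\theta$, and $|p-q|$ denotes $\frac12\|p-q\|_1$. The definitions above carry over, as do Lemma~\ref{lem:stable} and the inequality $\CDL\le2\,\ECE$.

\begin{theorem}[Many States]\label{thm:K}
For all $K\ge2$ and $\eps>0$, some mechanism guarantees decision loss at most $2\sqrt{K\eps}$, and $\CDL$ and $\ECE$ at most $3\sqrt{K\eps}$, on inputs with $\DTC\le\eps$. For every mechanism, the worst case of each of these three errors is $\Omega(\min\{1,\sqrt{K\eps}\})$.
\end{theorem}

In the hard instance, the reference predictor spreads its information over $\lfloor K/2\rfloor$ pairs of states. Only the pair containing the realized state affects the payoff, and that pair can be corrupted at a cost of order $1/K$.

\section{Optimal Smoothing for the Online Setting}\label{sec:online}

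Our online algorithm is the randomized rounding of \citet{KF}.
\begin{itemize}
\item \textbf{Input}: a prediction $q_t$ and an integer $m\ge1$.
\item Draw a fresh $U_t$ uniformly from $[0,1)$.
\item \textbf{Output}: $p_t=\lfloor mq_t+U_t\rfloor/m$.
\end{itemize}
Call this algorithm $f_m$, and let
\[
\gamma^*=\sqrt\eps+\sqrt{\ln T/T}.
\]

\begin{theorem}\label{thm:online}
For all $m\ge1$, $T\ge2$ and $\eps\in[0,1]$,
\[
\CDL_\eps(f_m)\le8m\eps+\frac6m+\frac{16m\ln(m+2)}{T},\qquad
\ECE_\eps(f_m)\le2m\eps+\frac1{2m}+\sqrt{\frac{m+1}T}.
\]
In particular, for every $\gamma\in[\gamma^*,2]$, the choice $m=\lceil1/\gamma\rceil$ gives $\CDL_\eps(f_m)=O(\gamma)$ and $\ECE_\eps(f_m)=O(\gamma+(\gamma T)^{-1/2})$.
\end{theorem}

The analysis goes through decision problems with a single threshold $\mu\in[0,1]$. Define
\[
V^+_\mu=\sum_{p\le\mu}\Big(\sum_{t:\,p_t=p}(\theta_t-\mu)\Big)_+,\qquad
V^-_\mu=\sum_{p\ge\mu}\Big(\sum_{t:\,p_t=p}(\mu-\theta_t)\Big)_+ .
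\]
The next lemma restates the reduction of \citet{HW}. We include a short proof.

\begin{lemma}\label{lem:V}
For every sequence $(p_t,\theta_t)_{t\le T}$,
\[
\sup_\mu\max\{V^+_\mu,V^-_\mu\}\le T\cdot\CDL\le2\sup_\mu\,(V^+_\mu+V^-_\mu).
\]
\end{lemma}

The rounding noise at the $r$-th grid point from the threshold contributes about $m/r$ to $V^\pm_\mu$, for a total of $m\log m$. We control all grid points with one exponential moment. As a result, the supremum over thresholds costs no further logarithmic factor.

Our main result says that no algorithm improves on Theorem~\ref{thm:online} at any value of $\gamma$.

\begin{theorem}[Lower Bound for the Online Setting]\label{thm:onlinelb}
There are absolute constants $c>0$ and $T_0$ such that the following holds for all $T\ge T_0$ and $\eps\in[10/T,1]$. Let $f$ be any post-processing algorithm, and let $\gamma=\CDL_\eps(f)$. Then
\[
\gamma\ge c\,\gamma^*\qquad\text{and}\qquad \ECE_\eps(f)\ge c\Big(\gamma+\frac1{\sqrt{\gamma T}}\Big).
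\]
\end{theorem}

An algorithm with memory might hope to remove the rounding noise, by repeating earlier outputs or by correcting earlier roundings. The proof rules this out in two steps. First, a small $\CDL$ forces most outputs to lie within $O(\gamma)$ of their inputs. Otherwise the adversary biases the states on a set of rounds, and later restores the calibration of the input by replaying the same predictions with the opposite bias. Second, outputs that track their inputs must change value somewhere in every interval whose length is a large multiple of $\gamma$. The adversary keeps probing the place where they change, and collects many pairs of nearly equal inputs with different outputs. It gives the two rounds of each pair opposite random biases. The biases cancel in the $\DTC$ of the input and accumulate as random walks at the outputs.

\begin{corollary}\label{cor:rates}
For $T\ge T_0$ and $\eps\in[10/T,1]$,
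\[
\inf_f\CDL_\eps(f)=\Theta\big(\sqrt\eps+\sqrt{\log T/T}\big),\qquad
\inf_f\ECE_\eps(f)=\Theta\big(\sqrt\eps+T^{-1/3}\big).
\]
One algorithm attains both rates if and only if $\eps=\Omega(T^{-2/3})$.
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:online} with $\gamma=\gamma^*$ and with $\gamma=\max\{\gamma^*,T^{-1/3}\}$. These choices agree up to a constant when $\eps=\Omega(T^{-2/3})$. The lower bounds follow from Theorem~\ref{thm:onlinelb} and $\gamma+(\gamma T)^{-1/2}\ge T^{-1/3}$. If $\eps=o(T^{-2/3})$, then $\gamma^*=o(T^{-1/3})$. An algorithm with $\CDL$ of $O(\gamma^*)$ then has $\ECE$ of $\Omega((\gamma^*T)^{-1/2})=\omega(T^{-1/3})$.
\end{proof}

\section{Discussion}

The dependence on $T$ in Corollary~\ref{cor:rates} comes from the adaptivity of the adversary. On a sequence fixed in advance, a single randomly shifted grid gives expected $\ECE$ of $O(\sqrt\eps)$ for every $T$, by the analysis of interval calibration in \citet{BGHN}. Thus no construction with fixed sequences could prove Theorem~\ref{thm:onlinelb}.

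Three questions remain. Our online lower bound needs $\eps\ge10/T$. Some condition of this kind is necessary, because the identity map has no error at $\eps=0$, but we do not know the rates below $1/T$. We have not found the optimal constant for $\CDL$ in the batch setting. Finally, we leave open the online trade-off with more than two states.

\begin{thebibliography}{99}

\bibitem[Bairaktari et al.(2026)]{BHNU}
K.~Bairaktari, L.~Hu, H.~L. Nguyen, and J.~Ullman. Testable and actionable calibration for full swap regret. arXiv:2605.17749, 2026.

\bibitem[B{\l}asiok et al.(2023)]{BGHN}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. A unifying theory of distance from calibration. In \emph{STOC}, 2023.

\bibitem[B{\l}asiok and Nakkiran(2024)]{BN}
J.~B{\l}asiok and P.~Nakkiran. Smooth ECE: Principled reliability diagrams via kernel smoothing. In \emph{ICLR}, 2024.

\bibitem[Dagan et al.(2025)]{Dagan}
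Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025.

\bibitem[Foster and Vohra(1998)]{FV}
D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2):379--390, 1998.

\bibitem[Gopalan et al.(2026)]{GSTT}
P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala. The importance of being smoothly calibrated. In \emph{FORC}, 2026. arXiv:2603.16015.

\bibitem[Hartline et al.(2025)]{HWY}
J.~Hartline, Y.~Wu, and Y.~Yang. Smooth calibration and decision making. arXiv:2504.15582, 2025.

\bibitem[Hu and Wu(2024)]{HW}
L.~Hu and Y.~Wu. Predict to minimize swap regret for all payoff-bounded tasks (Calibration error for decision making). In \emph{FOCS}, 2024.

\bibitem[Kakade and Foster(2008)]{KF}
S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \emph{Journal of Computer and System Sciences}, 74(1):115--130, 2008.

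\bibitem[Kalai and Vempala(2005)]{KV}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Kleinberg et al.(2023)]{KLST}
R.~Kleinberg, R.~Paes Leme, J.~Schneider, and Y.~Teng. U-calibration: Forecasting for an unknown agent. In \emph{COLT}, 2023.

\bibitem[Madow(1949)]{Madow}
W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20(3):333--354, 1949.

\bibitem[Qiao and Valiant(2021)]{QV}
M.~Qiao and G.~Valiant. Stronger calibration lower bounds via sidestepping. In \emph{STOC}, 2021.

\bibitem[Qiao and Zheng(2024)]{QZ}
M.~Qiao and L.~Zheng. On the distance from calibration in sequential prediction. In \emph{COLT}, 2024.

\bibitem[Rivkin et al.(2026)]{ROK}
J.~Rivkin, P.~Okoroafor, and M.~P. Kim. The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.

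\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:batch}}

\subsection{Proof of Lemma~\ref{lem:stable}}

\begin{proof}
We give the proof for any number of states. Let $P=\M(Q)$ and $R=\M(B)$. Suppose $\varphi(p,\theta)$ takes values in an interval of length $v$. Conditioning on $(Q,B,\theta)$ and using stability gives
\begin{equation}\label{eq:transfer}
\E\varphi(P,\theta)\le\E\varphi(R,\theta)+vL\eps .
\end{equation}
Given $(B,R)$, the state has distribution $B$. We apply \eqref{eq:transfer} three times.

For the decision loss, take $\varphi=-S$ and $v=1$, and note that $\E[S(B,\theta)-S(R,\theta)]\le r$.

For $\CDL$, write $\widehat P=\sigma(P)$ and take $\varphi(p,\theta)=S(\sigma(p),\theta)-S(p,\theta)$, with $v=2$. By properness, $\E\varphi(R,\theta)\le\E[S(B,B)-S(R,B)]\le r$.

For $\ECE$, let $A_p$ be the set of states to which $\sigma(p)$ gives more probability than $p$ does. Take $\varphi(p,\theta)=\ind{\theta\in A_p}-p(A_p)$, with $v=2$. Then $\E\varphi(P,\theta)=\ECE(P)$, while $\E\varphi(R,\theta)=\E[B(A_R)-R(A_R)]\le a$.
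\end{proof}

By taking limits, the last two bounds of the lemma hold whenever $\DTC(Q)\le\eps$.

\subsection{Proof of Lemma~\ref{lem:uniform}}

\begin{proof}
The values of $L$ and $a$ are correct before the projection to $[0,1]$, and the projection increases neither.

Fix $S$ and let $g(p)=S(p,1)-S(p,0)\in[-1,1]$. The function $b\mapsto S(b,b)=\max_pS(p,b)$ is convex and Lipschitz, with subgradient $g$. Hence $g$ is nondecreasing, and
\begin{equation}\label{eq:bregman}
S(b,b)-S(p,b)=\int_b^p\big(g(p)-g(z)\big)\,dz .
\end{equation}
Extend $g$ by $g(0)$ to the left of $0$ and by $g(1)$ to the right of $1$. The right side of \eqref{eq:bregman} then has the same value at $p=b+U$ as at the projection of $b+U$. Averaging over $U$ and exchanging the integrals gives
\[
\E[S(b,b)-S(\M(b),b)]=\frac1{2h}\int_0^h(2u-h)\big(g(b+u)-g(b-u)\big)\,du .
\]
The second factor of the integrand lies in $[0,2]$. So the expectation is at most $\frac1h\int_{h/2}^h(2u-h)\,du=h/4$.
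\end{proof}

\subsection{Proof of Theorem~\ref{thm:K} and of Theorem~\ref{thm:batchlb}, Part 1}

\begin{proof}
\emph{Upper bound.} Let $w=2\sqrt{\eps/K}$, draw $U$ uniformly from $[0,w]^K$, and set $\M(q)=(q+U)/(1+\|U\|_1)$. Since $\dtv(q+U,q'+U)\le\|q-q'\|_1/w$, the mechanism is $(2/w)$-stable. The output $p=\M(b)$ satisfies $|p-b|\le\|U\|_1$. It is proportional to $b+U$, so properness gives $\langle b+U,\,S(b,\cdot)-S(p,\cdot)\rangle\le0$, and hence $S(b,b)-S(p,b)\le\|U\|_1$. Lemma~\ref{lem:stable} therefore applies with $a=r=Kw/2=\sqrt{K\eps}$ and $L\eps=\sqrt{K\eps}$.

\emph{The hard instance.} Let $k=\lfloor K/2\rfloor$, and name $2k$ of the states $(j,\sigma)$, with $j\in[k]$ and $\sigma=\pm1$. Fix $x\in(0,1/2]$ and $u\in\{x,2x\}$. For $s\in\{\pm1\}^k$, let $b(s)$ be the distribution that gives $(j,\sigma)$ probability $(\frac12+\sigma s_jx)/k$.

Draw $s$ uniformly, draw $\theta=(j,\sigma)$ from $b(s)$, and let $B=b(s)$. This predictor is calibrated. If $\sigma=s_j$, flip the coordinate $s_j$ with probability $u/(\frac12+x)$. Let $s'$ be the resulting vector, and let $Q=b(s')$. A flip occurs with probability $u$ and moves the prediction by $2x/k$. Thus
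\begin{equation}\label{eq:instance}
\E|Q-B|=\frac{2xu}k,\qquad
\Pr[s'=z,\ \theta=(j,\sigma)]=\frac{2^{-k}}k\Big(\frac12+\sigma z_j(x-u)\Big).
\end{equation}
Let $a_j(p)$ be the sign of the more likely state of pair $j$ under $p$, with ties going to $+1$. The rule $S(p,(j,\sigma))=\ind{a_j(p)=\sigma}$, which pays $0$ on any leftover state, is proper.

\emph{Decision loss.} Take $u=x=\min\{1/2,\sqrt{k\eps/2}\}$. By \eqref{eq:instance}, $\E|Q-B|\le\eps$, and $\theta$ is uniform on the $2k$ states and independent of $Q$. Every post-processing of $Q$ thus scores $1/2$, while $B$ scores $1/2+x$. The decision loss is at least $x$. For $K=2$ this is Part~1 of Theorem~\ref{thm:batchlb}.

\emph{CDL and ECE.} Take $x=\min\{1/2,\sqrt{k\eps}/2\}$ and $u=2x$, so that $\DTC(Q)\le\eps$. Given $\M$, let $\alpha=\Pr[a_j(\M(b(z)))\ne z_j]$ for uniform $z$ and $j$. On the constant calibrated predictor $b(z)$, the output has posterior $b(z)$. Its $\CDL$ is therefore at least $2x\alpha$ for some $z$. On $Q$, the state given $Q=b(z)$ is distributed as $b(-z)$. The output then scores $\frac12-x(1-2\alpha)$, and reversing all of its actions scores $\frac12+x(1-2\alpha)$. So on one of these inputs the $\CDL$ is at least $2x\max\{\alpha,1-2\alpha\}\ge2x/3$, and the $\ECE$ is at least $x/3$.
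\end{proof}

\subsection{Proof of Theorem~\ref{thm:batchlb}, Part 2}

\begin{proof}
Let $E^*$ be the supremum of $\ECE(\M(Q))$ over $Q$ with $\DTC(Q)\le\eps$. We may assume that $\eps$ is small and $E^*\le2\sqrt\eps$. Constant calibrated predictors show that $\E|\M(q)-q|\le2\sqrt\eps$ for all $q$. Put
\[
h=\sqrt{2\eps},\qquad\delta=\eps^{1/10},\qquad\Delta=\delta\sqrt\eps,\qquad\rho=\eps/\Delta .
\]
Let $\M'(q)$ equal $\M(q)$ when $|\M(q)-q|\le\delta$, and equal $q$ otherwise. By Markov's inequality, $\dtv(\M(q),\M'(q))\le2\sqrt\eps/\delta$. The intervals $I_1=[\delta,2\delta]$ and $I_2=[5\delta,6\delta]$ have disjoint $\delta$-neighborhoods $N_1$ and $N_2$. Define
\[
a_i=\sup_{q\in I_i}\E|\M'(q)-q|,\qquad
\lambda_i=\sup_{q,\,q+\Delta\in I_i}\dtv\big(\M'(q),\M'(q+\Delta)\big).
\]

\emph{Step 1: accuracy conflicts with stability.} We claim that for $i=1,2$,
\begin{equation}\label{eq:conflict}
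a_i+2\rho\lambda_i\ge(1-o(1))h .
\end{equation}
Let $J=\lfloor\delta/\Delta\rfloor$ and $R=\lfloor h/\Delta\rfloor$, so that $R\to\infty$ and $R/J\to0$. For $0\le j\le J$, let $q_j=\min I_i+j\Delta$ and $G_j(z)=\Pr[\M'(q_j)>z]$. Then
\[
\E|\M'(q_j)-q_j|=\int_0^1\big|G_j(z)-\ind{q_j>z}\big|\,dz .
\]
Take $R-1\le j\le J-R$, $z\in[q_j,q_{j+1})$ and $0\le r<R$. The integrands with indices $j-r$ and $j+1+r$ add up to $G_{j-r}(z)+1-G_{j+1+r}(z)\ge1-(2r+1)\lambda_i$. Summing over $r$ and integrating over $z$ gives
\[
(J+1)a_i\ge(J-2R+2)\,\Delta\,(R-R^2\lambda_i).
\]
Since $\Delta R=(1-o(1))h$ and $\Delta R^2\le2\rho$, this proves \eqref{eq:conflict}.

\emph{Step 2: both costs can be charged at once.} Let $\{i,i'\}=\{1,2\}$. Choose $q^*\in I_i$, and choose $q$ and $q'=q+\Delta$ in $I_{i'}$. Let $B$ be the calibrated predictor that takes the values $q^*,q,q'$ with probabilities $1-2\delta,\delta,\delta$. The prediction--state pairs $(q,1)$ and $(q',1)$ each have probability at least $\delta^2\ge\rho$. Form $Q_+$ by moving mass $\rho$ from the first pair to the second, and $Q_-$ by the reverse move. Both have $\DTC\le\rho\Delta=\eps$.

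The $\ECE$ of a predictor $P$ is the norm $\|\nu\|=|\nu|([0,1])$ of the signed measure $\nu(A)=\E[(\theta-P)\ind{P\in A}]$. For $P=\M(Q_\pm)$ this measure is $u\pm v+e_\pm$, where
\[
u(dp)=(1-2\delta)(q^*-p)\,\M(q^*)(dp),\qquad
v(dp)=\rho(1-p)\big(\M'(q')-\M'(q)\big)(dp).
\]
The remainder $e_\pm$ accounts for the calibrated mass at $q$ and $q'$, and for the replacement of $\M$ by $\M'$. Hence $\|e_\pm\|\le4\delta\sqrt\eps+8\rho\sqrt\eps/\delta=o(\sqrt\eps)$. By the triangle inequality on each of $N_i$ and $N_{i'}$,
\begin{align*}
\tfrac12\big(\|u+v\|+\|u-v\|\big)&\ge|u|(N_i)+|v|(N_{i'})\\
&\ge(1-7\delta)\Big(\E|\M'(q^*)-q^*|+2\rho\,\dtv\big(\M'(q),\M'(q')\big)\Big).
\end{align*}
Therefore $E^*\ge(1-7\delta)(a_i+2\rho\lambda_{i'})-o(\sqrt\eps)$. Average over the two choices of $i$ and apply \eqref{eq:conflict}.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:online}}

\subsection{Proof of Lemma~\ref{lem:V}}

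\begin{proof}
Consider two actions with payoffs $\mu$ and $\theta$. The first is a best response to $p\le\mu$, and the second to $p\ge\mu$. If ties go to the first action, switching to the second on the outputs $p\le\mu$ where this helps gains $V_\mu^+$. If ties go to the second action, the opposite switch gains $V_\mu^-$. This proves the lower bound.

For the upper bound, fix $S$ and let $g$ be as in \eqref{eq:bregman}. For $u\in[-1,1]$, let $\mu_u=\inf\{z\in[0,1]:g(z)>u\}$, with $\inf\emptyset=1$. Substituting $g(z)=-1+\int_{-1}^1\ind{g(z)>u}du$ in \eqref{eq:bregman} gives
\[
S(b,b)-S(p,b)=\int_{-1}^1\Big(\ind{g(p)>u}(\mu_u-b)_++\ind{g(p)\le u}(b-\mu_u)_+\Big)\,du .
\]
Here $g(p)>u$ implies $p\ge\mu_u$, and $g(p)\le u$ implies $p\le\mu_u$. Let $b$ be the mean state on the rounds with output $p$. Multiply by the number of these rounds and sum over $p$. The total is at most $\int_{-1}^1(V^-_{\mu_u}+V^+_{\mu_u})\,du$.
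\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

\begin{proof}
Let $h_i(q)=(1-|mq-i|)_+$ be the probability that $q$ is rounded to $i/m$. Write $\E_t$ for the expectation given the earlier rounds and $(q_t,\theta_t)$. Then $D_{t,i}=\ind{p_t=i/m}-h_i(q_t)$ satisfies $\E_tD_{t,i}=0$. Define
\[
n_i=\sum_th_i(q_t),\qquad\beta_i=\sum_th_i(q_t)(\theta_t-i/m),
\]
and note that $\sum_in_i=T$. Rounding is $m$-stable and moves a prediction by at most $1/(2m)$ in expectation. Apply Lemma~\ref{lem:stable} to the empirical distribution of the realized sequence $(q_t,\theta_t)_t$. On every realization we get
\begin{equation}\label{eq:beta}
\sum_i|\beta_i|\le T\Big(2m\eps+\frac1{2m}\Big).
\end{equation}

\emph{ECE.} We have $T\cdot\ECE\le\sum_i|\beta_i|+\sum_i|\sum_tD_{t,i}(\theta_t-i/m)|$. The $i$-th martingale has second moment at most $\E n_i$. By Cauchy--Schwarz, the second sum has expectation at most $\sqrt{(m+1)T}$.

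\emph{CDL.} Lowering $\mu$ to the grid point just below it cannot decrease $V_\mu^+$. So it suffices to consider $\mu=k/m$. Fix $k\in\{0,\dots,m\}$, and for $0\le i\le k$ define
\[
r_i=k-i+1,\qquad\lambda_i=\frac{r_i}{2m}\le1,\qquad X_i=\sum_tD_{t,i}(\theta_t-\mu)-\frac{r_in_i}m .
\]
Then $\sum_{t:\,p_t=i/m}(\theta_t-\mu)=X_i+\beta_i+n_i/m$. Hence
\begin{equation}\label{eq:Vbound}
V^+_{k/m}\le\sum_i|\beta_i|+\frac Tm+Y_k,\qquad\text{where }Y_k=\sum_{i\le k}(X_i)_+ .
\end{equation}

Fix $A\subseteq\{0,\dots,k\}$, and let $\zeta_t=\sum_{i\in A}\lambda_i\ind{p_t=i/m}(\theta_t-\mu)\in[-1,1]$. Round $t$ contributes $\zeta_t-\E_t\zeta_t-2\sum_{i\in A}\lambda_i^2h_i(q_t)$ to $\sum_{i\in A}\lambda_iX_i$. Since $e^z\le1+z+z^2$ on $[-1,1]$,
\[
\E_te^{\zeta_t}\le\exp\Big(\E_t\zeta_t+\sum_{i\in A}\lambda_i^2h_i(q_t)\Big).
\]
Iterating over the rounds gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\sum_{i\in A}\lambda_iX_i\Big)\le1 .
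\end{equation}
By the concavity of $y\mapsto y^{1/r_i}$,
\[
e^{(X_i)_+/(2m)}=\max\{1,e^{\lambda_iX_i}\}^{1/r_i}\le1+e^{\lambda_iX_i}/r_i .
\]
Multiply over $i$, expand the product, and apply \eqref{eq:mgf} to each term. This yields
\[
\E e^{Y_k/(2m)}\le\prod_{r=1}^{k+1}\Big(1+\frac1r\Big)=k+2 .
\]
By Jensen's inequality, $\E\max_kY_k\le2m\ln\sum_k(k+2)\le4m\ln(m+2)$. Together with \eqref{eq:beta} and \eqref{eq:Vbound}, this gives
\[
\E\sup_\mu V_\mu^+\le T\Big(2m\eps+\frac3{2m}\Big)+4m\ln(m+2).
\]
Exchanging the two states gives the same bound for $V^-_\mu$. Lemma~\ref{lem:V} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:onlinelb}}

Fix the algorithm $f$, a large $T$, and $\eps\in[10/T,1]$. We work with the total errors
\[
\Gamma=T\cdot\CDL_\eps(f),\qquad\mathcal E=T\cdot\ECE_\eps(f).
\]
We first build three tools, and then prove the lower bounds.

\subsubsection{Fractional States}

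The first tool lets the adversary use states in $[0,1]$ and stop early.

\begin{definition}[Script]
A \emph{script} has a fixed finite set of sites $X\subset[1/3,2/3]$. It plays pairs $(q_t,y_t)\in[0,1]^2$ in three stages, of total length $\tau\le T$.
\begin{itemize}
\item The \emph{body} has a fixed number $N$ of rounds. In each, $q_t\in X$ and $y_t$ are chosen using private coins and the earlier outputs.
\item The \emph{sweep} plays each site three times, in increasing order of sites, with $y_t=q_t$.
\item The \emph{tail} is a possibly empty list of pairs, chosen at the end of the body, with $q_t$ nondecreasing.
\end{itemize}
Let $F(x)=\sum_{t\le\tau}(y_t-q_t)\ind{q_t\le x}$. The script is \emph{valid} if $F(1)=0$ and $\int_0^1|F|\le\eps T/10$ on every realization. A \emph{schedule} is a script with no tail, with $y_t=q_t$ throughout, and with length $N'=N+3|X|\le T/2$. Every schedule is valid.
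\end{definition}

\begin{lemma}\label{lem:soft}
Run a valid script against $f$, and let $Z_p(\mu)=\sum_{t\le\tau:\,p_t=p}(y_t-\mu)$. For every $\mu\in[0,1]$,
\[
\E\sum_{p\le\mu}\big(Z_p(\mu)\big)_+\le\Gamma,\qquad
\E\sum_{p\ge\mu}\big(-Z_p(\mu)\big)_+\le\Gamma,\qquad
\E\sum_p|Z_p(p)|\le2\mathcal E .
\]
In particular, for any fixed intervals $A\subseteq[0,\mu]$ and $A'\subseteq[\mu,1]$,
\begin{equation}\label{eq:linear}
\E\sum_{t\le\tau}\ind{p_t\in A}(y_t-\mu)\le\Gamma,\qquad
\E\sum_{t\le\tau}\ind{p_t\in A'}(\mu-y_t)\le\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
We produce binary states by systematic sampling \citep{Madow}. Given a sequence $z_1,z_2,\dots$ in $[0,1]$ and an independent offset $U$ uniform on $[0,1)$, its $i$-th bit is
\[
\lfloor U+z_1+\dots+z_i\rfloor-\lfloor U+z_1+\dots+z_{i-1}\rfloor .
\]
This bit can be computed online and has mean $z_i$. Every prefix sum of the bits differs from that of the sequence by less than $1$.

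In the body, round the values $y_t$ at each site $x$ with a separate offset. Let $e_x\in(-1,1)$ be the sum of $\theta_t-y_t$ over the body rounds at $x$. In the sweep, assign the value $x-e_x/3\in[0,1]$ to each round at $x$, and round this whole sequence with one new offset. Round the values $y_t$ of the tail with one more offset.

Neither $f$ nor the script looks at the states. So the offsets are independent of the transcript $(q_t,y_t,p_t)_{t\le\tau}$. Given the transcript, each $e_x$ has mean zero, and hence each $\theta_t$ has mean $y_t$.

For every $x\in[0,1]$, the sum $\sum_{t\le\tau}(\theta_t-y_t)\ind{q_t\le x}$ equals a prefix error of the sweep plus a prefix error of the tail. Its absolute value is less than $2$. Fill the remaining $T-\tau$ rounds either all with $(q_t,\theta_t)=(1,1)$ or all with $(0,0)$. In both cases $\widetilde F(x)=\sum_{t\le T}(\theta_t-q_t)\ind{q_t\le x}$ is within $2$ of $F(x)$. For $\sigma$ as in Lemma~\ref{lem:smooth}, integration by parts gives
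\[
\sum_t\sigma(q_t)(\theta_t-q_t)=\sigma(1)\widetilde F(1)-\int_0^1\sigma'\widetilde F\le4+\frac{\eps T}{10}\le\frac{\eps T}2 .
\]
So both adversaries are admissible.

Padding with ones cannot decrease any sum $\sum_{t:\,p_t=p}(\theta_t-\mu)$ or $\sum_{t:\,p_t=p}(\theta_t-p)$, and padding with zeros cannot increase any. Use the first padding for positive parts and the second for negative parts. By Lemma~\ref{lem:V} and the definition of $\ECE$, the three inequalities hold with $\theta_t$ in place of $y_t$. Jensen's inequality, conditional on the transcript, transfers them to $y_t$.
\end{proof}

\subsubsection{Replaying Predictions}

The second tool bounds how often an output is far from its input.

\begin{lemma}\label{lem:replay}
Consider a schedule, a closed interval $I$, and $W>0$. Suppose that at most $g$ body rounds have $q_t\in I$ on every realization, where $0<g\le T/2$. Let $\nu\in[0,1]$, and let $A$ be an interval, such that one of the following holds.
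\begin{itemize}
\item $\nu\le\min I-W$ and $A\subseteq[0,\nu]$. In this case put $\Lambda=\E\sum_{t\le N'}\ind{p_t\in A}(\nu-q_t)$.
\item $\nu\ge\max I+W$ and $A\subseteq[\nu,1]$. In this case put $\Lambda=\E\sum_{t\le N'}\ind{p_t\in A}(q_t-\nu)$.
\end{itemize}
Then
\[
\E\,\#\{t\le N:q_t\in I,\ p_t\in A\}\le\max\Big\{3,\frac{4g}{TW}\Big\}\,(\Gamma+\Lambda).
\]
\end{lemma}

\begin{proof}
The two cases are symmetric, so consider the first. Let $R=\lfloor T/(2g)\rfloor\ge T/(4g)$ and $\eta=\min\{1/3,RW\}$. Turn the schedule into a script as follows. On each body round with $q_t\in I$, set $y_t=q_t+\eta$. For each such round, put $R$ copies of $(q_t,\,q_t-\eta/R)$ in the tail, and sort the tail. The tail has at most $T/2$ rounds and $F\equiv0$, so the script is valid.

The inputs and outputs of the first $N'$ rounds have the same distribution as under the schedule. Each tail round has $y_t\ge\min I-W\ge\nu$. So \eqref{eq:linear} with $\mu=\nu$ gives
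\[
\Gamma\ge-\Lambda+\eta\cdot\E\,\#\{t\le N:q_t\in I,\ p_t\in A\}.\qedhere
\]
\end{proof}

\subsubsection{Probing for Different Outputs}

The third tool is a family of schedules. Fix $w>0$, positive integers $n_1,\dots,n_J$, and centers $c_1,\dots,c_J$ such that the intervals $C_j=(c_j-3w,c_j+3w)$ are disjoint subsets of $[1/3,2/3]$. The body of the \emph{probing schedule} has one phase for each $j$, in a fixed order. With $c=c_j$ and $n=n_j$, phase $j$ uses the sites
\[
x_i=c-2w+(i-\tfrac12)w/n,\qquad i=1,\dots,4n .
\]
\begin{enumerate}
\item Play each site once. Call this round the \emph{holder} of the site.
\item Repeat the following $n$ times. Choose the least $i$ such that the holders of $x_i$ and $x_{i+1}$ received different outputs, or $i=1$ if there is none. Select one of these two holders with a private fair coin. Play $x_i$, and \emph{pair} this round with the selected holder. Then play the site of the selected holder, and make this round the new holder of that site.
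\item Play each site once, and pair this round with the holder of the site.
\end{enumerate}
The phase has $10n_j$ rounds, each in exactly one pair. Its sites add $12n_j$ rounds to the sweep. So $N'=22\sum_jn_j$, which we require to be at most $T/2$.

Call a body round \emph{stray} if $|p_t-q_t|\ge w$. Let $s_j$ be the expected number of stray rounds in phase $j$.

\begin{lemma}\label{lem:probe}
For the probing schedule, let
\[
\Phi=\sum_j\frac{n_j-3s_j}{2\sqrt{n_j}},\qquad D=\E\sum_{t\le N'}|q_t-\tfrac12| .
\]
Then $\mathcal E\ge\Phi/12$ and $\Gamma\ge\Phi/24-D/2$.
\end{lemma}

\begin{proof}
Call a pair \emph{split} if its two outputs differ. Let $d(p)$ be the number of split pairs with one output equal to $p$. We first show that
\begin{equation}\label{eq:degree}
\E\sum_p\sqrt{d(p)}\ge\Phi .
\end{equation}
In phase $j$, the first $n_j$ sites are below $c_j-w$ and the last $n_j$ are above $c_j+w$. If all holders share one output at some moment, the phase therefore has at least $n_j$ stray rounds. By Markov's inequality this has probability at most $s_j/n_j$. So in expectation at least $n_j-s_j$ repetitions of step~2 find two holders with different outputs.

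In such a repetition, the output at $x_i$ differs from the output of at least one of the two holders, and it is independent of the coin. The pair is thus split with probability at least $1/2$. Let $d_j\le n_j$ count the split pairs from step~2 whose later round is not stray. Then $\E d_j\ge(n_j-s_j)/2-s_j$. The later output of each of these pairs lies in $C_j$, so
\[
\sum_{p\in C_j}\sqrt{d(p)}\ge\sqrt{d_j}\ge d_j/\sqrt{n_j}.
\]
Taking expectations and summing over $j$ proves \eqref{eq:degree}.

Now turn the schedule into a script. Give each holder an independent uniform sign $\xi$. Set $y_t=q_t+\xi/3$ on the holder, and $y_t=q_t-\xi/3$ on the round paired with it. This can be done online, since each pair is determined before its later round is played. We have $F(1)=0$. Only the pairs from step~2 contribute to $\int|F|$, each by at most $w/(3n_j)$. So $\int|F|\le Jw/3\le1\le\eps T/10$, and the script is valid.

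Condition on the inputs, the outputs and the pairing. The signs remain independent and uniform, because they influence none of these. Hence $Y_p=\sum_{t:\,p_t=p}(y_t-q_t)$ is a sum of $d(p)$ independent uniform terms $\pm1/3$. It is symmetric, and H\"older's inequality gives
\[
\E|Y_p|\ge\frac{(\E Y_p^2)^{3/2}}{(\E Y_p^4)^{1/2}}\ge\frac{\sqrt{d(p)}}6
\]
whenever $d(p)>0$. By symmetry, and still conditionally,
\[
\E|Z_p(p)|\ge\E|Y_p|,\qquad
\E\big(\pm Z_p(\tfrac12)\big)_+\ge\tfrac12\E|Y_p|-\sum_{t:\,p_t=p}|q_t-\tfrac12| .
\]
Sum over $p$, taking the sign $+$ for $p\le1/2$ and the sign $-$ otherwise. Lemma~\ref{lem:soft} and \eqref{eq:degree} give $2\mathcal E\ge\Phi/6$ and $2\Gamma\ge\Phi/12-D$.
\end{proof}

\subsubsection{The Lower Bounds}

Theorem~\ref{thm:onlinelb} follows from the next three lemmas and the inequality $\mathcal E\ge\Gamma/2$. The first lemma is the lower bound of \citet{HWY}, which we derive again to cover the whole range of $\eps$ and $T$.

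\begin{lemma}
$\Gamma=\Omega(T\sqrt\eps)$.
\end{lemma}

\begin{proof}
Let $x=\sqrt\eps/6$, and let the body play the single site $\frac12-x$ for $N=\lfloor T/4\rfloor$ rounds. With $y_t=q_t$ and no tail, \eqref{eq:linear} gives
\[
x\cdot\E\,\#\{t\le N:p_t>\tfrac12\}\le\Gamma .
\]
Alternatively, set $y_t=\frac12+x$ in the body, and add a tail of $2N$ copies of $(\frac12+x,\frac12)$. Then $F(1)=0$ and $\int|F|=4x^2N\le\eps T/36$, so this script is valid. Now \eqref{eq:linear} gives
\[
x\cdot\E\,\#\{t\le N:p_t\le\tfrac12\}-3x\le\Gamma .
\]
The outputs of the body have the same distribution in both scripts. Adding the inequalities gives $2\Gamma\ge x(N-3)$.
\end{proof}

\begin{lemma}\label{lem:log}
$\Gamma=\Omega(\sqrt{T\ln T})$.
\end{lemma}

\begin{proof}
Let $H=\sqrt{T\ln T}$, let $\kappa>0$ be a small absolute constant, and suppose that $\Gamma\le\kappa H$. Use the probing schedule with
\[
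w=\frac HT,\qquad J=\lfloor T^{1/10}\rfloor,\qquad c_j=\frac12-6jw,\qquad n_j=\Big\lceil\frac\kappa{(jw)^2}\Big\rceil,
\]
and play the phases in the order $J,J-1,\dots,1$. Note that $(\ln T)/w=H$. For large $T$ we have $H\le n_j\le2\kappa/(jw)^2$. Hence $N'=O(T/\ln T)$, which is at most $T/2$. The sites of phase $j$ are within $8jw$ of $1/2$, so
\[
D\le D_0:=\sum_j22n_j\cdot8jw\le\frac{352\kappa(1+\ln J)}w\le352\kappa H .
\]

To bound $s_j$, consider the shorter schedule made of phases $J,\dots,j$ and their sweep. Phase $j$ has the same distribution there as in the full schedule. Cover $[c_j-2w,c_j+2w]$ by eight intervals $I=[l,l+w/2]$. A stray round with $q_t\in I$ has its output in $[0,l-w/2]$ or in $[l+w,1]$. Apply Lemma~\ref{lem:replay} to the shorter schedule and each of these sets, with $W=w/2$, $g=10n_j$, and $\nu=l-w/2$ or $\nu=l+w$. A site of phase $i\ge j$ is within $6(i-j)w+5w\le8iw$ of $\nu$, so $\Lambda\le D_0$. Also $4g/(TW)=80n_j/H\ge3$. The sixteen applications give
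\[
s_j\le16\cdot\frac{80n_j}H\cdot353\kappa H\le\frac{n_j}6
\]
when $\kappa$ is small enough. It follows that
\[
\Phi\ge\frac14\sum_j\sqrt{n_j}\ge\frac{\sqrt\kappa\,\ln(J+1)}{4w}\ge\frac{\sqrt\kappa\,H}{40}.
\]
Lemma~\ref{lem:probe} now gives $\Gamma\ge(\sqrt\kappa/960-176\kappa)H$. For small $\kappa$ this exceeds $\kappa H$, a contradiction.
\end{proof}

\begin{lemma}
With $\gamma=\Gamma/T$, we have $\mathcal E=\Omega(\sqrt{T/\gamma})$.
\end{lemma}

\begin{proof}
Let $\ell=10^{-5}$ and $w=10^7\gamma$. If $6w>\ell$, then $\gamma=\Omega(1)$ and the claim follows from $\mathcal E\ge\Gamma/2$. Otherwise use the probing schedule with
\[
J=\Big\lfloor\frac\ell{6w}\Big\rfloor\ge\frac\ell{12w},\qquad c_j=\frac12+(6j-3)w,\qquad n_j=n=\Big\lfloor\frac{Tw}{200}\Big\rfloor\ge\frac{Tw}{400}.
\]
The last inequality holds for large $T$ by Lemma~\ref{lem:log}. All sites lie in $I_0=[\frac12,\frac12+\ell]$, and $N'=22nJ\le T/2$.

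An interval of length $W\in[w/2,\ell]$ meets the sites of at most $W/(6w)+2\le5W/w$ phases. It therefore contains the inputs of at most $50nW/w\le TW/4$ body rounds. For such intervals, Lemma~\ref{lem:replay} holds with the factor $3$. We count the stray rounds by the size of $|p_t-q_t|$.

\emph{Moderate distances.} Let $W\in\{w/2,w,2w,\dots\}$ with $W\le\ell$. Cover $I_0$ by at most $2\ell/W$ consecutive intervals $I=[l,l+W]$. If $q_t\in I$ and $|p_t-q_t|\in[2W,4W)$, then $p_t$ lies in
\[
A^-=[l-4W,\,l-W]\qquad\text{or}\qquad A^+=[l+2W,\,l+5W].
\]
Apply Lemma~\ref{lem:replay} to $A^-$ with $\nu=l-W$. By \eqref{eq:linear} for the schedule itself, with $\mu=l-4W$,
\[
\Lambda=\E\sum_{t\le N'}\ind{p_t\in A^-}\big((\mu-q_t)+3W\big)\le\Gamma+3W\cdot\E\,\#\{t\le N':p_t\in A^-\}.
\]
The same bound holds for $A^+$, with $\nu=l+2W$ and $\mu=l+5W$. As $I$ varies, each point lies in at most eight of the sets $A^\pm$. So the expected number of body rounds with $|p_t-q_t|\in[2W,4W)$ is at most
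\[
3\Big(\frac{4\ell}W\cdot2\Gamma+3W\cdot8N'\Big)=\frac{24\ell\,\Gamma}W+72WN' .
\]
The ranges $[2W,4W)$ cover $[w,2\ell]$. Moreover $\sum_W1/W\le4/w$ and $\sum_WW\le2\ell$.

\emph{Large distances.} If $|p_t-q_t|>2\ell$, then $p_t$ lies in $[0,\frac12-\ell]$ or in $[\frac12+2\ell,1]$. Apply Lemma~\ref{lem:replay} with $I=I_0$, $W=\ell$, and $\nu=\frac12-\ell$ or $\nu=\frac12+2\ell$. Here $\Lambda\le0$, so the expected number of such body rounds is at most $6\Gamma$.

Adding the counts, and using $\ell/w\le12J$ and $\Gamma=10^{-7}Tw\le4\cdot10^{-5}n$, we get
\[
\sum_js_j\le\frac{96\ell\,\Gamma}w+144\ell N'+6\Gamma\le1158J\Gamma+3168\ell nJ\le\frac{nJ}6 .
\]
Hence $\Phi\ge J\sqrt n/4$. By Lemma~\ref{lem:probe}, $\mathcal E\ge J\sqrt n/48=\Omega(\sqrt{T/w})=\Omega(\sqrt{T/\gamma})$.
\end{proof}

\end{document}
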